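\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\cX}{{\cal X}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Simple Proof for Exact Learning of $d$-Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple Proof for Learning $d$-Monotone Functions}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Bshouty's theorem on learning functions $f=F(g_1,\ldots,g_d)$, where $F$ is an arbitrary Boolean function and $g_1,\ldots,g_d$ are monotone functions on a finite lattice $\cX$. The theorem states that $R=(\size(f)/d+1)^d$ equivalence queries and $\sigma(\cX)R$ membership queries suffice. Here $\size(f)$ is the total number of minimal elements of the $g_i$, and $\sigma(\cX)$ is the largest total number of immediate predecessors along a chain.

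Our algorithm keeps a list of labeled points and predicts on $x$ the label of a maximal stored point below $x$. Its analysis needs one elementary lemma and no structure theory of $d$-monotone functions.
\end{abstract}

\section{Introduction}
Let $(\cX,\le)$ be a finite lattice. We call $f:\cX\to\{0,1\}$ \textit{$d$-monotone} if there is no chain $x_1<\cdots<x_t$ for which $0,f(x_1),\ldots,f(x_t)$ has more than $d$ changes of value. On $\{0,1\}^n$, Markov's theorem~\cite{Markov58} ties these functions to circuits with about $\log d$ negations. Blais et al.~\cite{BlaisCOST15} studied their learnability under the uniform distribution.

In the exact model, Angluin~\cite{Angluin88}, adapting an algorithm of Valiant~\cite{Valiant84}, showed how to learn monotone DNF in polynomial time from membership and equivalence queries. Takimoto et al.~\cite{TakimotoSM00} extended this, for constant $d$, to $g_1\oplus\cdots\oplus g_d$, where $g_d\Rightarrow\cdots\Rightarrow g_1$ are monotone DNF and consecutive ones share no term (see~\cite{Bshouty25} on the last condition). Bshouty~\cite{Bshouty25} allowed any combining function, any monotone functions and any finite lattice. We give a new proof of his theorem.

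\begin{theorem}\label{THEO1}
Let $(\cX,\le)$ be a finite lattice. There is a deterministic algorithm that exactly learns every $f=F(g_1,\ldots,g_d)$, where $F:\{0,1\}^d\to\{0,1\}$ is arbitrary and $g_1,\ldots,g_d:\cX\to\{0,1\}$ are monotone. Put
$$\size(f)=\sum_{i=1}^d\size(g_i)\qquad\mbox{and}\qquad R=\left(\frac{\size(f)}{d}+1\right)^d.$$
The algorithm uses at most $R$ equivalence queries and at most $\sigma(\cX)R$ membership queries, and it runs in time $O(\sigma(\cX)R)$.
\end{theorem}
As in~\cite{Bshouty25}, this time bound does not charge for the length of the hypothesis. When that is charged in full, our algorithm takes time $O(\sigma(\cX)R+R^2)$. See Section~\ref{Model}.

Since $\sigma(\{0,1\}^n)=n+(n-1)+\cdots+1\le n^2$, we get
\begin{corollary}
If $g_1,\ldots,g_d$ are monotone DNF over $n$ variables, then $F(g_1,\ldots,g_d)$ can be learned with at most $R$ equivalence queries and $n^2R$ membership queries.
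\end{corollary}

We now compare our proof with that of~\cite{Bshouty25}, the only earlier one we know. We keep its counting scheme: every counterexample is turned into a new member of a fixed set $L$ of at most $R$ joins. This is done by walking down the lattice, as in~\cite{Angluin88}. In~\cite{Bshouty25}, thirteen lemmas precede the count. They develop monotone closures and the strict monotone representation, fit a $d$-monotone hypothesis $h$ to the stored points, show that the fit is in strict form, and locate the local minimal elements of $f\oplus h$.

We avoid this development by making a single stored point $u$ responsible for each prediction. When a prediction is wrong, we walk down from the counterexample \textit{while staying above $u$}. The endpoint is new because $u$ was maximal. It lies in $L$ by Lemma~\ref{Key}, which does not mention the hypothesis at all. The proof of that lemma uses, for a single point, the observation in~\cite[Lemma~12]{Bshouty25} that a join never needs a second minimal element of the same $g_i$. Unlike the algorithm of~\cite{Bshouty25}, ours does not take $d$ as an input.

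Our hypotheses are decision lists~\cite{Rivest87} with monotone terms, a class studied by Guijarro et al.~\cite{GuijarroLR01}. Correcting a rule by adding a more specific exception is familiar from ripple-down rules~\cite{ComptonJ90}.

\section{Definitions and Preliminary Results}
We write $\zero$ for the smallest element of $\cX$, and $x\vee y$ for the \textit{join} (least upper bound) of $x$ and $y$. An \textit{immediate predecessor} of $v$ is a maximal element of $\{x\mid x<v\}$. Since $\cX$ is finite, whenever $w<v$ there is an immediate predecessor $b$ of $v$ with $w\le b$.

For a chain, add up the numbers of immediate predecessors of its elements. We denote the largest such sum by $\sigma(\cX)$. This agrees with the definition in~\cite{Bshouty25}, because every chain extends to a maximal chain, which runs from the largest element of $\cX$ to $\zero$. On a one-point lattice a single equivalence query determines $f$, so we assume $|\cX|\ge2$. Then $\sigma(\cX)\ge 1$.

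A function $g:\cX\to\{0,1\}$ is \textit{monotone} if $x\le y$ implies $g(x)\le g(y)$. We let $\Min(g)$ be the set of minimal elements of $g^{-1}(1)$, and $\size(g)=|\Min(g)|$. Thus $g(x)=1$ exactly when $x\ge w$ for some $w\in\Min(g)$.

\subsection{The Model}\label{Model}
The learner knows $\cX$ and must output a formula for an unknown target $f$. A \textit{membership query} at $x$ returns $f(x)$. An \textit{equivalence query} $\mathrm{EQ}(h)$ returns ``yes'' if $h=f$, and otherwise returns a \textit{counterexample}, a point $a$ with $h(a)\ne f(a)$. As in~\cite{Bshouty25}, the hypothesis $h$ may be any Boolean function on $\cX$.

We count one step for a query, for comparing two elements, for producing an immediate predecessor, and for a pass over the stored hypothesis (to submit, evaluate or update it). The last convention is implicit in~\cite{Bshouty25}, where the time bound comes from counting queries.\footnote{That algorithm evaluates its hypothesis at every membership query and rebuilds it from all stored points in every round. On the function in~\cite[Lemma~17]{Bshouty25} it runs for $R-1$ rounds, so the rebuilding alone takes $\Omega(R^2)$ operations.} We also give the time when each pass is charged by its length.

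\subsection{Joins of Minimal Elements}
In this section, we prove the one lemma that Theorem~\ref{THEO1} needs. Fix $f=F(g_1,\ldots,g_d)$ and define
$$L=\bigl\{u_1\vee\cdots\vee u_d \bigm| u_i\in\Min(g_i)\cup\{\zero\}\mbox{ for all }i\bigr\}.$$
Then $\zero\in L$, and the AM-GM inequality gives
\begin{equation}\label{SizeL}
|L|\le\prod_{i=1}^d(\size(g_i)+1)\le R.
\end{equation}

\begin{lemma}\label{Key}
Let $u\in L$ and $v\ge u$. If $f(b)\ne f(v)$ for every immediate predecessor $b$ of $v$ with $b\ge u$, then $v\in L$.
\end{lemma}
\begin{proof}
Write $u=u_1\vee\cdots\vee u_d$ as in the definition of $L$. For each $i$ with $u_i=\zero$ and $g_i(v)=1$, replace $u_i$ by an element of $\Min(g_i)$ that is $\le v$. The resulting join $w$ is in $L$ and satisfies $u\le w\le v$.

If $g_i(v)=1$, then the $i$th term of this join is in $\Min(g_i)$, so $g_i(w)=1$. By monotonicity, every $g_i$ is therefore constant on $\{x\mid w\le x\le v\}$, and so is $f$. If $w<v$, this interval contains an immediate predecessor $b$ of $v$. Then $b\ge u$ and $f(b)=f(v)$, contrary to the assumption. Hence $v=w\in L$.\qed
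\end{proof}

\section{The Algorithm}
In this section, we describe the hypothesis, give the algorithm, and prove Theorem~\ref{THEO1}.

\subsection{The Hypothesis}
The algorithm stores a set $S\subseteq\cX$ containing $\zero$, each element labeled by its value under $f$. It keeps $S$ as a \textit{sorted} list, meaning that every entry precedes all entries smaller than it. A new element $v$ is inserted just before the first entry $w\le v$. The list stays sorted, since any entry larger than $v$ is larger than $w$ and so precedes $w$.

For $x\in\cX$, let $\pi_S(x)$ be the first entry that is $\le x$. The hypothesis is the decision list
$$h_S(x)=f(\pi_S(x)).$$
Because the list is sorted,
\begin{equation}\label{Maximal}
\mbox{no $v\in S$ satisfies }\pi_S(x)<v\le x.
\end{equation}

\subsection{The Main Algorithm}
The learner is Algorithm~\ref{Alg}. It asks membership queries only for $f(\zero)$ and for the values $f(b)$ in step~\ref{Walk}.

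\begin{algorithm}
\caption{\textbf{Learn}}\label{Alg}
\begin{algorithmic}[1]
\STATE $S\gets\{\zero\}$, with the label $f(\zero)$
\WHILE{$\mathrm{EQ}(h_S)$ returns a counterexample $a$}
  \STATE $u\gets\pi_S(a)$; \ $v\gets a$
  \WHILE{$v$ has an immediate predecessor $b$ with $b\ge u$ and $f(b)\ne f(u)$}\label{Walk}
    \STATE $v\gets b$
  \ENDWHILE
  \STATE Insert $v$ into $S$, with the label $1-f(u)$
\ENDWHILE
\STATE Output $h_S$
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{THEO1}]
Initially $S=\{\zero\}\subseteq L$. We show by induction that each round, that is, each iteration of the outer loop, adds to $S$ a new element of $L$ with its correct label.

Since $a$ is a counterexample, $f(a)\ne h_S(a)=f(u)$. So the conditions $u\le v\le a$ and $f(v)\ne f(u)$ hold when the walk in step~\ref{Walk} starts, and every move preserves them. Consider the final $v$. Its label is correct. We have $u<v\le a$, so $v\notin S$ by~(\ref{Maximal}). Since the walk has stopped, every immediate predecessor $b\ge u$ of $v$ has $f(b)=f(u)\ne f(v)$. As $u\in S\subseteq L$, Lemma~\ref{Key} gives $v\in L$. This completes the induction.

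Hence there are at most $|L|-1$ rounds, after which the oracle confirms that $h_S=f$. By~(\ref{SizeL}), the number of equivalence queries, including the last, is at most $|L|\le R$.

In one round, the values of $v$ form a chain, and for each of them we examine each immediate predecessor at most once. So a round asks at most $\sigma(\cX)$ membership queries, and the total is at most $1+\sigma(\cX)(|L|-1)\le\sigma(\cX)R$.

Finally, a round consists of $O(\sigma(\cX))$ steps for the walk and $O(1)$ passes over the list, so the time is $O(\sigma(\cX)R)$. The list has at most $R$ entries, so charging the passes in full adds $O(R^2)$.\qed
\end{proof}

\section{$d$-Monotone Hypotheses}
The hypotheses in~\cite{Bshouty25} are themselves $d$-monotone and are given as an XOR of monotone functions. Theorem~\ref{THEO1} does not ask for this. In this section, we show that it can be obtained by reordering the list. We use the standard method of counting alternations along chains; see~\cite{BlaisCOST15}.

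For $u\in S$, let $r(u)$ be the largest number of changes in the value of $f$ along a chain in $S$ from $\zero$ to $u$. These numbers can be computed from the labels in $O(|S|^2)$ operations, since $r(\zero)=0$ and, for $w\ne\zero$,
$$r(w)=\max\{r(u)+|f(w)-f(u)| : u\in S,\ u<w\}.$$
Before each equivalence query, rearrange the list by non-increasing $r$, keeping ties in their current order. Since $u<w$ implies $r(u)\le r(w)$, the list is still sorted. So the proof of correctness and of the query bounds is unchanged.

\begin{proposition}
After this rearrangement, $h_S=f(\zero)\oplus G_1\oplus\cdots\oplus G_d$, where $G_k$ is the monotone function with $G_k(x)=1$ if and only if $x\ge u$ for some $u\in S$ with $r(u)\ge k$. If $f$ is $d$-monotone, then so is $h_S$.
\end{proposition}
\begin{proof}
Each change of $f$ along an increasing chain requires some $g_i$ to pass from $0$ to $1$, so $r(u)\le d$. Also, $f(u)$ is the parity of $f(\zero)+r(u)$. The entry $\pi_S(x)$ has the largest $r$ among the entries $\le x$. Hence $r(\pi_S(x))=G_1(x)+\cdots+G_d(x)$, which gives the formula.

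In particular, $h_S(x)$ is the parity of $f(\zero)+r(\pi_S(x))$, which is non-decreasing in $x$. If $f$ is $d$-monotone, this number lies in $\{0,\ldots,d\}$, so $h_S$ is $d$-monotone.\qed
\end{proof}

\end{document}
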